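\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,epigraph}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corr}{Corollary}
\def\PP{\mathbf{P}}
\def\EE{\mathbf{E}}
\def\ZZ{\mathbb{Z}}
\def\cZ{\mathcal{Z}}
\def\cH{\mathcal{H}}
\def\cS{\mathcal{S}}
\def\eps{\epsilon}
\def\dir{\operatorname{dir}}
\def\Lens{\operatorname{Lens}}
\def\vol{\operatorname{vol}}
\def\toP{\overset{\PP}{\longrightarrow}}

\begin{document}

\title{\bf A High Dimensional Hall of Mirrors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Put balls of radius $r$ at the vertices of $[-1,1]^n$, make the balls and the walls of the cube $[-2,2]^n$ reflecting, and send a ray from the origin in a uniformly random direction. Unfolded, this is the periodic Lorentz gas, which in a fixed dimension does not approach Boltzmann's random flight even as $r\to0$. We prove that it does so as the dimension grows. For all large $n$ and every $0<r\le1$, the first $e^{\sqrt n}$ flights between balls can be closely coupled to flights with independent exponential lengths and Markov directions. For polynomially many flights this holds whenever $r=o(\sqrt{n/\log n})$, and the same approximation fails for $r=\sqrt{n/\log n}$.
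\end{abstract}

\noindent{\it Keywords:} Coupling, Free Path Length, Multidimensional Euclidean Space, Periodic Lorentz Gas, Poisson Approximation.

\section{Introduction: Chance in a Crystal}

\begin{epigraphs}
\qitem{{\it Any one who considers arithmetical methods of producing random digits is, of course, in a state of sin.}}{John von Neumann}
\end{epigraphs}

Few objects are more arithmetical than a cubic lattice, so it would seem a poor place to look for randomness. In high dimensions it turns out to be a rather good one.

Our starting point is the arrangement in \cite{steele2004}: $2^n$ unit balls, centered at the points of $\{-1,1\}^n$ and packed in the box $[-2,2]^n$. \cite{bar2024} placed a lamp at the origin and showed that almost all of its light misses the balls. To stop half of it, the radius has to be raised to about $\sqrt{(1-2/\pi)n}$.

What happens if the light is not allowed to leave? Let the walls and the balls be mirrors. How far does a ray travel before it meets a ball, and what does it do afterwards?

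Instead of reflecting the ray in a wall, we may reflect the box and let the ray go straight. The ray then moves among balls centered at all points with odd integer coordinates. This billiard is known as the periodic Lorentz gas. If the centers formed a Poisson process, the motion would converge, as the radius tends to zero, to a random flight with independent exponential steps, whose law solves the linear Boltzmann equation \citep{gallavotti1972,spohn1978,bbs1983}. For a lattice this is false in every fixed dimension. The free path has a heavy tail, the Boltzmann equation fails \citep{bgw1998,golse2008}, and the true limit is a process with a longer memory \citep{ms2010,ms2011}.

Steele's balls look like an even worse case, since they are so large that they touch. Nevertheless, we show that for large $n$ a ray with a uniformly random initial direction imitates the random flight for at least $e^{\sqrt n}$ reflections from balls. The initial direction is the only random ingredient, and the radius does not have to shrink.

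\section{A Random Ray}\label{sec:flight}

Let the balls have radius $r$. In the unfolded picture, let $X_0=0$, and let $X_1,X_2,\dots$ be the successive points of reflection. If the ray escapes, is tangent to a ball, or hits two balls at once, the remaining points are undefined.

Write $\omega$ for the volume of the unit ball in $\mathbb R^{n-1}$. There is one ball per volume $2^n$, with cross section $\omega r^{n-1}$, so a natural guess for the mean distance between reflections is
$$\Lambda=\frac{2^n}{\omega r^{n-1}}.$$
For $r=1$, Stirling's formula gives $\Lambda\sim\pi\sqrt2\,(2n/\pi e)^{n/2}$. In dimension 100 this is about $10^{69}$.

The {\it random flight} is defined as follows. Its first direction $W_1$ is uniform on the unit sphere. Given the past, choose $B_j$ uniformly in the unit ball of $W_j^\perp$, and set
$$\nu_j=B_j-\sqrt{1-|B_j|^2}\,W_j,\qquad W_{j+1}=W_j-2(W_j\cdot\nu_j)\nu_j.$$
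That is, the ray is reflected by a ball which it hits at a uniform point of the cross section. The steps are $Y_j=\Lambda\xi_jW_j$, where the $\xi_j$ are standard exponential variables, independent of each other and of the directions.

We will show that $X_j-X_{j-1}$ can be made almost equal to $Y_j$ for all $j\le e^w$, provided that $w=w_n$ and $r=r_n>0$ satisfy
\begin{equation}\label{assume}
\log n\le w\le\sqrt n\qquad\text{and}\qquad wr^2/n\to0.
\end{equation}
The formal statement is Theorem~\ref{main}. To get there, we compute the chance that the ray is aimed at a prescribed sequence of balls, and then the chance that no other ball is in the way. As in the argument of \cite{gallavotti1972}, lower bounds suffice, because they add up to almost 1.

From here through the proof of Theorem~\ref{main} we assume (\ref{assume}) and take $n$ sufficiently large. We also halve all lengths, including those of the $Y_j$, and translate. The centers then form $\ZZ^n$, and the lamp is at $x_*=(\frac12,\dots,\frac12)$. Put
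\begin{gather*}
\rho=\frac r2,\qquad \lambda=\frac\Lambda2=\frac1{\omega\rho^{n-1}},\qquad \sigma=\frac{\rho}{\sqrt n},\qquad \eps=e^{-w},\qquad M=\lfloor1/\eps\rfloor,\\
\delta=\eps^{20},\qquad \rho_1=(1+\delta)\rho,\qquad \rho_2=(1+3\delta)\rho,\qquad L=\lceil\eps^{30}\lambda\rceil.
\end{gather*}
Thus $n\le1/\eps\le e^{\sqrt n}$ and $w\sigma^2\to0$. By Stirling's formula,
\begin{equation}\label{stirling}
\sigma/\lambda\asymp n^{-1/2}\big(\sqrt{2\pi e}\,\sigma\big)^n .
\end{equation}
In particular $\log\lambda\sim n\log(1/\sigma)$, and we will often use the consequence
\begin{equation}\label{room}
e^{O(n)}(\eps\sigma)^{-O(w)}=\lambda^{o(1)}.
\end{equation}
We write $\dir(x)=x/|x|$, $P_u$ for the orthogonal projection onto $u^\perp$, and $\|t\|$ for the distance from a number $t$ to $\ZZ$. Recall that $|\dir(x)-\dir(y)|\le2|x-y|/|y|$, and that $|P_ux-P_vx|\le|u-v||x|$ for unit vectors $u,v$.

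Suppose that a direction $v$ is reflected into $v'$ at a point whose outer normal $\nu$ makes an angle $\theta$ with $-v$. Then $v'$ makes the angle $2\theta$ with $-v$. For fixed $v$, polar coordinates give
\begin{equation}\label{reflect}
\nu=\dir(v'-v),\qquad |v'-v|=2\cos\theta,\qquad dv'=2(2\cos\theta)^{n-2}\,d\nu .
\end{equation}
Since the element of cross section is $\cos\theta\,d\nu$, the chain $(W_j)$ has the familiar transition density
$$K(v,v')=\frac{|v-v'|^{3-n}}{4\omega}.$$
It is symmetric, so the chain is reversible and every $W_j$ is uniform.

We need two elementary estimates. First, for $t,s>0$ the number of $z\in\frac12\ZZ^n$ with $|z|\le t\sqrt n$ is at most $\big(e^{st^2}\sum_{i\in\ZZ}e^{-si^2/4}\big)^n$. The choice $s=1/t$ shows that this number is at most $(3/2)^n$ for some absolute constant $t=t_0>0$, and that
$$\cZ=\{z\in\ZZ^n:|z|\le15\rho\}$$
has $e^{o(n)}$ elements. The choice $s=1/t^2$ gives the bound $(C_0t)^n$ for all $t\ge t_0$, with an absolute constant $C_0\ge1$. We fix $c=1/(64C_0)$.

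Second, for a unit vector $u$ and $d\in\mathbb R^n$ let
$$\Lens(d)=\{x\in u^\perp:\ |x|\le\rho_2,\ |x-P_ud|\le\rho_2\}.$$
If this set is not empty, it lies in a ball of squared radius $\rho_2^2-|P_ud|^2/4$. Hence
\begin{equation}\label{lens}
\vol_{n-1}\Lens(d)\le2\lambda^{-1}\exp\big(-|P_ud|^2/9\sigma^2\big).
\end{equation}

A single flight will be described by its step $y$ and by the positions $a,b$ of its endpoints relative to the centers of their balls. Call $(y,a,b)$ {\it admissible} if $\eps^3\lambda\le|y|\le3w\lambda$, $|b|=\rho$, either $|a|=\rho$ or $a=x_*$, and the following hold with $u=\dir(y)$.
\begin{itemize}
\item[(A1)] $|P_uz|\ge\min(|z|/2,\,16c\sqrt n)$ for all $z\in\frac12\ZZ^n$ with $|z|\le\eps^{-32}$.
\item[(A2)] $|P_u(z-b)|>\rho_2$ for all $z\in\cZ\setminus\{0\}$. If $a\ne x_*$, the same holds with $a$ in place of $b$.
\item[(A3)] If $a\ne x_*$, then $|P_u(z-a-b)|\ge\rho/2$ for all $z\in\cZ$.
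\end{itemize}
Under (A1), the bound (\ref{lens}) and $w\sigma^2\to0$ give
\begin{equation}\label{lenses}
\sum_{z\in\cZ\setminus\{0\}}\vol_{n-1}\Lens(z)\le\frac2\lambda\Big[\big(1+3e^{-1/(36\sigma^2)}\big)^n-1\Big]\le\frac{\eps^{30}}\lambda .
\end{equation}

For the random flight put $b_j=\rho\nu_j$, $a_1=x_*$, and $a_j=b_{j-1}$ for $j\ge2$. Call $(Y_1,\dots,Y_M,W_{M+1})$ {\it typical} if, for every $j\le M$, the triple $(Y_j,a_j,b_j)$ is admissible and $|W_{j+1}-W_j|\ge\eps^2$.

\begin{prop}\label{typical}
The random flight is typical with probability at least $1-4\eps^2$.
\end{prop}
\begin{proof}
Fix $j$ and let $u=W_j$. The bounds on $|Y_j|$ fail with probability at most $2\eps^3$. Also,
$$\PP(|W_{j+1}-W_j|<\eps^2)=\PP(|B_j|^2>1-\eps^4/4)\le n\eps^4\le\eps^3.$$

For $z\ne0$, the ratio $|P_uz|^2/|z|^2$ has the Beta$(\frac{n-1}2,\frac12)$ law, which stochastically dominates Beta$(\frac{n-1}2,1)$. So $\PP(|P_uz|\le s|z|)\le s^{n-1}$. The points with $|z|\le t_0\sqrt n$ therefore violate (A1) with probability at most $(3/2)^n2^{1-n}$. For $t\ge t_0$, the points with $t\sqrt n<|z|\le2t\sqrt n$ violate it with probability at most $(2C_0t)^n(16c/t)^{n-1}=2C_0t\,2^{1-n}$. Summing over $t=2^it_0\le\eps^{-32}$, we see that (A1) fails with probability exponentially small in $n$.

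Given $u$ and $a_j$, the point $P_ub_j$ is uniform in the ball of radius $\rho$ in $u^\perp$, whose volume is $1/\lambda$. For $j\ge2$, reversibility shows that $P_ua_j$ has the same law given $u$. By (\ref{lenses}), the probability that (A1) holds and (A2) fails is at most $2\eps^{30}$. Finally, (A3) fails with probability at most $|\cZ|2^{1-n}$. The total is below $4\eps^3$, and there are at most $1/\eps$ values of $j$.
\end{proof}

\section{Aiming at One Ball After Another}

Fix centers $z_1,\dots,z_M\in\ZZ^n$, and put $z_0=0$, $\ell_j=z_j-z_{j-1}$ and $u_j=\dir(\ell_j)$. A {\it ghost ray} starts at $x_*$ and is reflected from the outside by the balls at $z_1,\dots,z_M$ in this order, passing through anything else on its way. Let $\gamma=\eps^2/4$ and $\zeta=\lambda^{-1/3}$, and let $\Omega_j$ be the set of unit vectors $v'$ with $|v'-u_j|>\gamma$.

\begin{prop}\label{aim}
Suppose that $|\ell_j|\ge\sqrt\lambda$ for $j\le M$, and $|u_{j+1}-u_j|\ge3\gamma$ for $j<M$. Then for each $v'\in\Omega_M$ there is a ghost ray that leaves the last ball in direction $v'$, and whose $j$th segment has a direction within $\zeta$ of $u_j$ for $j\le M$. Its initial direction is a smooth injective function of $v'$, with Jacobian
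$$\big(1+O(\lambda^{-1/4})\big)\prod_{j=1}^M\frac{K(u_j,u_{j+1})}{\lambda|\ell_j|^{n-1}},\qquad\text{where }u_{M+1}=v'.$$
\end{prop}
\begin{proof}
Let $U_j$ be the spherical cap $\{v:|v-u_j|\le\zeta\}$, so that $U_{j+1}\subset\Omega_j$. We express the starting point of the $j$th segment as a smooth function $\phi_{j-1}(v)$ of its direction $v\in U_j$, with $|\phi_{j-1}-z_{j-1}|\le\sqrt n$ and with derivative of norm at most $4\rho/\gamma$. To begin, $\phi_0\equiv x_*$.

Given $\phi_{j-1}$, define for $v\in U_j$ and $v'\in\Omega_j$
$$F(v,v')=\dir\big(z_j+\rho\dir(v'-v)-\phi_{j-1}(v)\big).$$
Then $|F-u_j|\le4\sqrt n/|\ell_j|\le\zeta/2$. Since $|v'-v|\ge\gamma/2$, both partial derivatives of $F$ have norm at most $12\rho/(\gamma|\ell_j|)\le\zeta$. Thus $F(\cdot,v')$ is a contraction of $U_j$ into its interior. Its fixed point $v=\Phi_j(v')$ is smooth in $v'$, and
$$D\Phi_j=(I-D_vF)^{-1}D_{v'}F$$
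has norm at most $2\zeta$. Put $\nu=\dir(v'-v)$ and $\phi_j(v')=z_j+\rho\nu$. This function has the required bounds.

The ray from $\phi_{j-1}(v)$ in direction $v$ passes through $\phi_j(v')$. Because $v\cdot\nu=-|v'-v|/2<0$, this is where it first meets the ball at $z_j$, and it is reflected into $v'$. In particular $v$ determines $v'$, so $\Phi_j$ is injective.

Let $\tau$ be the length of this segment. Projection of the sphere around $z_j$ toward $\phi_{j-1}(v)$ takes $d\nu$ to the solid angle $(\rho/\tau)^{n-1}\cos\theta\,d\nu$. With (\ref{reflect}), this gives
$$|\det D_{v'}F|=\frac{(\rho/\tau)^{n-1}\cos\theta}{2(2\cos\theta)^{n-2}}=\frac{K(v,v')}{\lambda\tau^{n-1}}.$$
Next, $\det(I-D_vF)=1+O(n\zeta)$. Along the composition $\Phi_1\circ\dots\circ\Phi_M$, replacing $v,v',\tau$ by $u_j,u_{j+1},|\ell_j|$ costs a factor $1+O(n\zeta/\gamma)$ at each step. This completes the proof, since $Mn\zeta/\gamma\le\lambda^{-1/4}$.
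\end{proof}

\section{Is the Way Clear?}

Now comes the arithmetical part of the problem. Partition $\mathbb R^n$ into the cubes $L(z+[0,1)^n)$, $z\in\ZZ^n$, which we call {\it cells}. A cell is tiny compared with a flight, but it contains $L^n$ centers. Given $a$ and $b$, call $\ell\in\ZZ^n$ {\it clear} if no lattice point lies within distance $\rho_1$ of the segment $[a,\ell+b]$, except for $\ell$ and, when $a\ne x_*$, the point $0$.

\begin{prop}\label{clear}
Let $(y,a,b)$ be admissible, and let $\ell$ be a uniformly chosen lattice point in the cell of $y$. Then
$$\PP(\ell\text{ is clear})\ge(1-\eps^{11})\,e^{-|y|/\lambda}.$$
\end{prop}

We will cut the tube around the segment into short slices. A few slices are occupied almost independently unless their positions nearly satisfy an integer relation. We apply inclusion--exclusion to the sets without such relations, in the spirit of the sieve used by \cite{schmidt1958} for random lattices, and then show that the relations contribute very little.

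\begin{proof}
{\it Step 1: Slices.} Put $T=|y|$, $u=\dir(y)$, $g=\ell+b-a$, $v=\dir(g)$ and $R=cT/L$. Then $\eps^{-26}\le R\le\eps^{-31}$ and
\begin{equation}\label{close}
|g-y|\le2\sqrt nL,\qquad|v-u|\le4\sqrt nL/T\le\eps^{26}.
\end{equation}
For $|z|\le2R$ we have $|P_vz-P_uz|\le\min(\eps^{26}|z|,8c\sqrt n)$. If also $z\in\frac12\ZZ^n$, then (A1) gives $|P_vz|\ge\min(|z|/3,8c\sqrt n)$. Since $\rho=o(\sqrt n)$,
\begin{equation}\label{short}
z\in\tfrac12\ZZ^n,\quad|z|\le2R,\quad|P_vz|\le5\rho\qquad\Longrightarrow\qquad|z|\le15\rho .
\end{equation}
No point of $\ZZ^n-x_*$ satisfies these three conditions, because its length is at least $\sqrt n/2$.

Choose a prime $q\in[T/\sigma,2T/\sigma]$, and set
$$h=T/q\in[\sigma/2,\sigma],\qquad p=h/\lambda,\qquad\mu=qp=T/\lambda\le3w.$$
For $0\le j<q$, the $j$th slice is $x_j+C_\ell$, where
$$x_j=a+jg/q,\qquad C_\ell=\{x:\ |P_vx|\le\rho_1,\ 0\le x\cdot v<|g|/q\}.$$
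The slices are disjoint. Let $\cS=\{0\le j<q:\|j/q\|\ge c/L\}$, and let $\cH$ be the set of $j\in\cS$ whose slice contains a lattice point.

If $\cH$ is empty, then $\ell$ is clear. Indeed, a lattice point $z$ within $\rho_1$ of the segment must then lie within $1.5R$ of an endpoint. Suppose that this endpoint is $\ell+b$. As $|P_v(z-\ell-b)|\le\rho_1$, (\ref{short}) gives $z-\ell\in\cZ$. Then $|P_u(z-\ell-b)|\le\rho_2$ by (\ref{close}), and (A2) forces $z=\ell$. At the endpoint $a\ne x_*$ the same argument forces $z=0$. At $a=x_*$, (\ref{short}) applied to $z-x_*$ shows that there is no such $z$.

Since $e^\mu\le\eps^{-3}$, it is now enough to prove
\begin{equation}\label{goal}
\PP(\cH=\emptyset)\ge e^{-\mu}-O(\eps^{15}).
\end{equation}

\medskip\noindent{\it Step 2: Generic sets.} Let $\kappa=(\eps\sigma)^{30}$, and let $N$ be an odd integer in $[100w,100w+2]$. For $J\subset\{0,\dots,q-1\}$ and $m\in\ZZ^J$ define
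$$\Delta(m)=\Big\|\sum_{j\in J}\frac{jm_j}q\Big\|,\qquad\beta(m)=\min\Big(1,\frac1{L\Delta(m)}\Big),\qquad\psi(m)=\prod_{j\in J}\min\Big(1,\frac1{(\kappa m_j)^2}\Big),$$
with $1/0=\infty$. Call $J$ {\it generic} if $\sum_{m\ne0}\psi(m)\beta(m)\le\lambda^{-1/2}$. The empty set is generic, and so is every subset of a generic set.

Consider the same sum for $k\le N$ independent uniform indices. If $m\not\equiv0\pmod q$, then $\sum jm_j$ is uniform modulo $q$, so $\EE\beta(m)\le1/q+2(1+\log q)/L=\lambda^{-1+o(1)}$. By (\ref{room}), $\sum_m\psi(m)\le(1+4/\kappa)^N=\lambda^{o(1)}$. The nonzero multiples of $q$ contribute at most $(1+4(\kappa q)^{-2})^N-1\le\lambda^{-1}$. Markov's inequality now gives
\begin{equation}\label{few}
\#\{\text{nongeneric sets of size }k\}\le\lambda^{-1/3}q^k/k!\,.
\end{equation}
Repeated indices and indices outside $\cS$ occur with probability at most $\lambda^{-1+o(1)}$. Hence $\cS$ has $(1+O(\lambda^{-1/3}))q^k/k!$ generic subsets of size $k$.

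The coordinates of $\ell$ are independent, and each is uniform on $L$ consecutive integers. Summing a geometric series shows that, for each coordinate $t$,
\begin{equation}\label{fourier}
\Big|\EE\exp\Big(2\pi\mathrm i\sum_{j\in J}m_jx_{j,t}\Big)\Big|\le\beta(m).
\end{equation}
Let $\eta_j$ be auxiliary independent vectors whose coordinates are independent and have the triangular density on $[-\kappa,\kappa]$. Note that $|\eta_j|\le\delta\sigma$. Replacing $x_j$ by $x_j+\eta_j$ improves the bound in (\ref{fourier}) to $\psi(m)\beta(m)$. By Fourier inversion in each coordinate, for generic $J$ the points
$$\tilde x_j=-(x_j+\eta_j)\bmod\ZZ^n,\qquad j\in J,$$
have a joint density on the torus that is everywhere $1+O(n\lambda^{-1/2})$.

Introduce the nonrandom cylinders
$$C(t)=\{x:\ |P_ux|\le\rho_1+t\delta\sigma,\ -t\delta\sigma\le x\cdot u\le h+t\delta\sigma\}.$$
By (\ref{close}), $C(-1)\subset C_\ell\subset C(1)$. Therefore, for $j\in\cS$,
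$$\tilde x_j\in C(-2)+\ZZ^n\quad\Longrightarrow\quad j\in\cH\quad\Longrightarrow\quad\tilde x_j\in C(2)+\ZZ^n.$$
Both $C(2)$ and $C(-2)$ have volume $p(1+O(n\delta))$. So do their images in the torus. To see this, note that if $x$ and $x-z$ belong to $C(2)$ for a nonzero $z\in\ZZ^n$, then $z\in\cZ$ and $P_ux\in\Lens(z)$. By (\ref{lenses}), such $x$ fill a volume of at most $2p\eps^{30}$. We conclude that
\begin{equation}\label{indep}
\PP(J\subset\cH)=p^{|J|}\big(1+O(\eps^{18})\big)\qquad\text{for generic }J\subset\cS\text{ with }|J|\le N.
\end{equation}

\medskip\noindent{\it Step 3: The sieve.} Let $\chi=\sum(-1)^{|J|}$, where the sum is over generic $J\subset\cH$ with $|J|\le N$. By Step 2,
$$\EE\chi=\sum_{k\le N}\frac{(-\mu)^k}{k!}+O(\eps^{18}e^\mu)=e^{-\mu}+O(\eps^{15}),$$
because the Taylor remainder is at most $(3e/100)^{100w}$.

If $\cH$ is empty, then $\chi=1$. Otherwise fix $j\in\cH$, and cancel each set containing $j$ against the same set without $j$. A surviving set $J$ either has the odd size $N$ or becomes nongeneric when $j$ is added. Thus
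$$\PP(\cH=\emptyset)\ge\EE\chi-\sum_J\PP(E_J).$$
Here and below $J$ runs over the generic subsets of $\cS$ with $|J|<N$, and $E_J$ is the event that $J\subset\cH$ and $J\cup\{j\}$ is nongeneric for some $j\in\cH$. It remains to show that the last sum is $O(\eps^{15})$. We will use the bound $\sum_Jp^{|J|}\le e^\mu\le\eps^{-3}$.

\medskip\noindent{\it Step 4: Partners.} Call distinct $i,j\in\cS$ {\it partners} if $\|(i-j)/q\|<c/L$ or $\|(i+j)/q\|<c/L$. By the definition of $\cS$, this means that $|i-j|/q<c/L$ or $|i+j-q|/q<c/L$. The two slices are either close to each other or almost symmetric about the midpoint.

Suppose that they contain lattice points $z'=x_i+x'$ and $z''=x_j+x''$, with $x',x''\in C_\ell$. In the first case,
$$d=z'-z''=x'-x''+\frac{i-j}q\,g$$
is nonzero, and it belongs to $\cZ$ by (\ref{short}). In the second case put $z=z'+z''-\ell$ and
$$d=z-a-b=x'+x''+\frac{i+j-q}q\,g.$$
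If $a=x_*$, this contradicts (\ref{short}) for $z-x_*$. Otherwise (\ref{short}) gives $z\in\cZ$, and (A3) gives $|P_ud|\ge\rho/2$.

In both cases $|P_v(x'-d)|=|P_vx''|\le\rho_1$ and $|x'-d|\le19\rho$. Hence $P_u(x'-\eta_i)\in\Lens(d)$. So $\tilde x_i$ lies, modulo $\ZZ^n$, in the part of $C(2)$ that projects into one of the lenses with $d\in\cZ\setminus\{0\}$ or, if $a\ne x_*$, with $d\in\cZ-a-b$. This is a nonrandom set. By (\ref{lens}) and (\ref{lenses}), its volume is at most
$$2p\big(\eps^{30}+2|\cZ|e^{-n/36}\big)=O(p\eps^{30}).$$
By the density bound of Step 2, the probability that $J\subset\cH$ and some member of $J$ has a partner in $\cH$ is $O(N\eps^{30}p^{|J|})$. The sum over $J$ is $O(\eps^{26})$.

\medskip\noindent{\it Step 5: All other relations.} It remains to sum $\PP(J'\subset\cH)$ over the pairs $(J,j)$ for which $j\in\cS$ has no partner in $J$ and $J'=J\cup\{j\}$ is nongeneric. Let $k=|J|$.

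Every point of $C_\ell$ has squared length at most $\sigma^2(n+2)$. The indicator of $i\in\cH$ is therefore at most
$$e^{n/2+1}\sum_{z\in\ZZ^n}e^{-|x_i-z|^2/2\sigma^2}=e\,\big(\sqrt{2\pi e}\,\sigma\big)^n\prod_{t=1}^n\sum_{s\in\ZZ}e^{-2\pi^2\sigma^2s^2+2\pi\mathrm isx_{i,t}},$$
by Poisson summation. Multiply over $i\in J'$, and use the independence of the coordinates together with (\ref{fourier}) and (\ref{stirling}). As $N\log n=o(n)$, we obtain
\begin{equation}\label{theta}
\PP(J'\subset\cH)\le e^{o(n)}p^k\big(\sqrt{2\pi e}\,\sigma\Theta\big)^n,\qquad\Theta=\sum_{m\in\ZZ^{J'}}e^{-2\pi^2\sigma^2|m|^2}\beta(m).
\end{equation}

Let $H=n/\sigma^2$. Call $m\in\ZZ^{J'}$ a {\it relation} if $0<|m|\le H$ and $\Delta(m)\le\lambda^{1/4}/L$. Since $\sum_me^{-\pi^2\sigma^2|m|^2}\le\sigma^{-N}$, the vectors that are not relations contribute at most
$$1+\sigma^{-N}e^{-\pi^2\sigma^2H^2}+\sigma^{-N}\lambda^{-1/4}\le3$$
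to $\Theta$.

Suppose that relations exist, and let $m$ be a shortest one. We claim that every relation $m'$ equals $tm$ for an integer $t$, with $\Delta(m')=|t|\Delta(m)$. Because $J$ is generic and $2H^2\le1/\kappa$, every nonzero integer vector supported on $J$ and of length at most $2H^2$ has $\Delta\ge\lambda^{1/2}/L$. So $m_j\ne0$. Moreover, $m_j'm-m_jm'$ is supported on $J$, has length at most $2H^2$, and has $\Delta\le2H\lambda^{1/4}/L$. It must vanish, and hence $m'=tm$ with $t=m'_j/m_j$. Let $\theta$ and $\theta'$ be the signed distances of $\sum_i im_i/q$ and $\sum_i im'_i/q$ from their nearest integers. Then $m_j\theta'-m_j'\theta$ is an integer of absolute value less than 1, so $\theta'=t\theta$. If $t$ were not an integer, $m'-\lfloor t\rfloor m$ would be a relation shorter than $m$. This proves the claim.

The relations therefore contribute at most
$$2\sum_{t\ge1}e^{-2\pi^2\sigma^2t^2|m|^2}\min\Big(1,\frac1{tL\Delta(m)}\Big)$$
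to $\Theta$. Bound the minimum either by 1 or by $(tL\Delta(m))^{-1/2}$, and compare the sum with an integral over $(0,\infty)$. With an absolute constant $C_1$, we get
$$\sqrt{2\pi e}\,\sigma\Theta\le13\sigma+G,\qquad G=\min\bigg(\frac{\sqrt e}{|m|},\ C_1\sqrt{\frac{\sigma}{L\Delta(m)}}\bigg).$$
If there are no relations, this holds with $G=0$. In either case
$$(13\sigma+G)^n\le(1313\sigma)^n+(1.01G)^n.$$

By (\ref{few}), there are at most $\lambda^{-1/3}q^{k+1}/k!$ pairs $(J,j)$ with $|J|=k$. So the terms $(1313\sigma)^n$ contribute at most $e^{o(n)}\lambda^{-1/3}q(1313\sigma)^ne^\mu=\lambda^{-1/3+o(1)}$ to the sum of the bounds (\ref{theta}).

For the other terms, first suppose that $|m|^2\le2$. Since $m_j\ne0$, $j\in\cS$, and $j$ has no partner in $J$, we have $\Delta(m)\ge c/L$, and so $G=O(\sqrt\sigma)=o(1)$. Thus $G\le\sqrt e/\max(|m|,\sqrt3)$ in all cases. Now $1.01\sqrt{e/3}<0.97$, which gives
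$$(1.01G)^n\le O(0.97^n)\,\min\Big(1,\frac{\sqrt3}{|m|}\Big)^{n-4}\min\Big(1,\frac{\sigma}{L\Delta(m)}\Big)^2 .$$
Fix $J$ and the $k+1$ coefficients of $m$, and let $j$ vary. The coefficient of $j$ is nonzero and smaller in absolute value than the prime $q$, so $\sum_i im_i$ takes each residue modulo $q$ at most once. Hence the last factor sums to at most $1+4q\sigma/L\le\eps^{-32}$. Since $n-4\ge2N$, the middle factor sums over all choices of coefficients to at most
$$\Big(\sum_{s\in\ZZ}\min(1,3/s^2)\Big)^N\le7^N.$$
The total contribution is at most $e^{o(n)}0.97^n\,\eps^{-32}\,7^Ne^\mu$, which is exponentially small in $n$. This proves (\ref{goal}).
\end{proof}

\section{What the Light Does}

We can now put the pieces together. The statements in this section are in the original units.

\begin{thm}\label{main}
Put a reflecting ball of radius $r=r_n>0$ at every point of $(2\ZZ+1)^n$, and let a ray leave the origin in a uniformly random direction. Let $w=w_n$ satisfy $\log n\le w\le\sqrt n$ and $wr^2/n\to0$. Then, for all sufficiently large $n$, the ray and the random flight can be coupled so that, with probability at least $1-e^{-w}$, the points $X_j$ are defined and
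$$|X_j-X_{j-1}-Y_j|\le e^{-20w}|Y_j|\qquad\text{for all }1\le j\le e^w.$$
\end{thm}
\begin{proof}
We work in the units of Section~\ref{sec:flight}. Let $A$ be the area of the unit sphere. The density of $(Y_1,\dots,Y_M,W_{M+1})$ is
$$f(y,v')=\frac1A\prod_{j=1}^Me^{-|y_j|/\lambda}\,\frac{K(\dir(y_j),\dir(y_{j+1}))}{\lambda|y_j|^{n-1}},\qquad\text{where }y_{M+1}=v'.$$
Fix a product $Q$ of $M$ cells and a typical point $(y,v')$ with $y\in Q$. Let $(y_j,a_j,b_j)$ be its admissible triples. Moving $y$ within $Q$ changes each direction by at most $\eps^{26}$ and each length by a factor $1+O(\eps^{26})$. Consecutive directions of $(y,v')$ are at least $\eps^2$ apart. So $f(\cdot,v')$ is constant on $Q$ up to a factor $1+O(Mn\eps^{24})=1+O(\eps^{22})$, and the same is true with the exponentials omitted.

Proposition~\ref{aim} applies to $v'$ and every lattice point $\ell=(\ell_1,\dots,\ell_M)\in Q$. By (\ref{reflect}), the normal at the $j$th reflection of the ghost ray differs from $b_j/\rho$ by $O(\eps^{24})$, which is less than $\delta$. Hence its $j$th segment lies within $\rho\delta$ of $z_{j-1}+[a_j,\ell_j+b_j]$. If $\ell_j$ is clear for $(a_j,b_j)$, this segment misses all balls other than those at its ends. By convexity, it meets those only at its endpoints. So if all the $\ell_j$ are clear, the ghost ray is a true ray.

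The offsets $a_j,b_j$ are fixed, and so each of these $M$ conditions involves only one $\ell_j$. By Proposition~\ref{clear}, at least
$$L^{nM}(1-\eps^{11})^M\prod_{j=1}^Me^{-|y_j|/\lambda}$$
lattice points of $Q$ satisfy all of them. Let $f^*(\ell,v')$ be $1/A$ times the Jacobian in Proposition~\ref{aim} if that proposition applies and its ghost ray is a true ray, and let it be 0 otherwise. We have shown that
\begin{equation}\label{dominate}
\sum_{\ell\in Q\cap\ZZ^{nM}}f^*(\ell,v')\ge(1-2\eps^{10})\int_Qf(y',v')\,dy'.
\end{equation}
Neither side depends on the typical point $y$ that was used.

By a change of variables, $\int f^*(\ell,v')\,dv'$ is at most the probability that the first $M$ balls hit by the true ray have centers $\ell_1,\ell_1+\ell_2,\dots$. Integrate (\ref{dominate}) over those $v'$ for which $\{y\in Q:(y,v')\text{ is typical}\}$ has positive measure. Writing $\ell^{\rm ray}$ for the sequence of center differences of the true ray, we get
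$$\PP(\ell^{\rm ray}\text{ is defined and lies in }Q)\ge(1-2\eps^{10})\,\PP\big((Y_1,\dots,Y_M)\in Q,\text{ the flight is typical}\big).$$
By Proposition~\ref{typical}, the right-hand sides sum over $Q$ to at least $1-\eps$. Hence the two sequences of cells can be coupled to agree with probability at least $1-\eps$. Extend the coupling by sampling the ray and the flight conditionally on their cells. When the cells agree,
$$|X_j-X_{j-1}-Y_j|\le2\sqrt nL\le\eps^{29}\lambda\qquad\text{for all }j\le M.$$
This is at most $\eps^{20}|Y_j|$ if the flight is typical. The total probability of failure is in fact at most $8\eps^2+2\eps^{10}\le\eps$.
\end{proof}

The theorem holds for every sequence of radii satisfying (\ref{assume}). Applying it to a supposed sequence of counterexamples gives a uniform statement, which covers both Steele's balls and arbitrarily small ones.

\begin{corr}\label{uniform}
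There is an absolute constant $n_0$ such that the conclusion of Theorem~\ref{main} holds with $w=\sqrt n$ for all $n\ge n_0$ and all $0<r\le1$. In particular, any fixed number of the ratios $|X_j-X_{j-1}|/\Lambda$, with distinct indices $j\le e^{\sqrt n}$, converge jointly to independent standard exponential variables as $n\to\infty$, uniformly in $0<r\le1$.
\end{corr}

Almost all of the cross section of a ball lies near its rim, so a typical reflection turns the ray by an angle of order $n^{-1/2}$. It takes about $n$ reflections to change course. This is well within the range of the theorem, and on this scale we get a law of large numbers.

\begin{corr}\label{lln}
Let $0<r=o(\sqrt{n/\log n})$ and $D=(n+1)\Lambda/4$. Let $X(t)$ and $V(t)$ be the position and the direction of the unfolded ray after it has traveled a distance $t$. Then, for every fixed $s>0$,
$$V(0)\cdot V(sD)\toP e^{-s}\qquad\text{and}\qquad\frac{|X(sD)|^2}{D^2}\toP2(s-1+e^{-s}).$$
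\end{corr}
\begin{proof}
Consider the random flight first. We have $W_j\cdot W_{j+1}=2|B_j|^2-1$, $\EE|B_j|^2=\frac{n-1}{n+1}$ and $\EE|B_j|^4=\frac{n-1}{n+3}$. Fix a unit vector $u$. By rotational symmetry, one reflection multiplies the conditional means of $W\cdot u$ and $(W\cdot u)^2-1/n$ by
$$1-\frac4{n+1}\qquad\text{and}\qquad1-\frac{8n}{(n+1)(n+3)},$$
respectively. The number of reflections in a stretch of length $sD$ is Poisson with mean $s(n+1)/4$. So the inner product of the directions at its ends has mean $e^{-s}$ and second moment
$$\frac1n+\Big(1-\frac1n\Big)e^{-2sn/(n+3)}\longrightarrow e^{-2s}.$$
This gives the first limit in $L^2$. The second follows by bounded convergence, since $\int_0^s\!\int_0^se^{-|t-t'|}\,dt\,dt'=2(s-1+e^{-s})$.

Now use Theorem~\ref{main} with $w=2\log n$. With probability tending to 1, the first $n^2$ steps of the flight have total length between $2sD$ and $2n^2\Lambda$. The corresponding reflection times of the ray and the flight then differ by at most $2n^{-38}\Lambda$. With probability tending to 1, the flight has no reflection that close to time $sD$. On these events the two positions at time $sD$ differ by $o(D)$, and the directions at times $0$ and $sD$ differ by $o(1)$.
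\end{proof}

\section{How Large Can the Balls Be?}

Theorem~\ref{main} allows heavily overlapping balls, but it stops just short of the radii of order $\sqrt n$ studied by \cite{bar2024}. There is a reason. At $r=\sqrt{n/\log n}$ most of the surface of a ball is hidden inside its neighbors, and $\Lambda$ is no longer the right length.

\begin{prop}\label{large}
Let $\tau$ be the distance traveled before the ray first meets a ball, and fix $0<\alpha<1$.
\begin{enumerate}
\item If $\sqrt{n/\log n}\le r\le\sqrt{\alpha n}$, then $\tau/\Lambda\toP\infty$.
\item If $r=\sqrt{\alpha n}$ and $\alpha<1/3$, then $\PP(\tau\ge e^{c_\alpha n})\to1$ for some $c_\alpha>0$.
\item If $r=\sqrt{\alpha n}$ and $\alpha>1/3$, then $\PP(\tau\le C_\alpha\sqrt n)\to1$ for some $C_\alpha<\infty$.
\end{enumerate}
\end{prop}
\begin{proof}
Halve all lengths as before; (\ref{stirling}) holds for every radius. Write the ray as $x_*+sZ$, $s\ge0$, with $Z$ standard normal in $\mathbb R^n$. Its squared distance to $\ZZ^n$ is $d(s)^2=\sum_i\|\frac12+sZ_i\|^2$. The wrapped normal density is symmetric and unimodal, so for $s>0$ the density of $\|\frac12+sZ_i\|$ is nondecreasing on $[0,\frac12]$. Hence $d(s)^2$ stochastically dominates $\sum_iU_i^2$, where the $U_i$ are independent and uniform on $[-\frac12,\frac12]$.

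Suppose that $\sqrt n/2\le|Z|\le2\sqrt n$ and $\tau\le T$. Rounding the hitting value of $s$ down to a multiple of $\rho/n^2$ gives $d(s)^2\le\sigma^2(n+1)$. There are at most $1+n^2T$ possible multiples, so
$$\PP(\tau\le T)\le o(1)+(1+n^2T)\,\PP\Big(\sum_iU_i^2\le\sigma^2(n+1)\Big).$$
In the second case $\sigma^2=\alpha/4<1/12=\EE U_1^2$, and Hoeffding's inequality gives the claim.

In the first case $1/(2\sigma)\le\sqrt{\log n}$. Markov's inequality for $\exp(-\sum_iU_i^2/2\sigma^2)$ bounds the last probability by
$$e^{(n+1)/2}\big(\sqrt{2\pi}\sigma\big)^n\,\PP\big(|Z_1|\le\sqrt{\log n}\big)^n=O\big(\sqrt n\,\lambda^{-1}e^{-n^{1/3}}\big).$$
When $\lambda\ge1$, take $T=n\lambda$. When $\lambda<1$, use $\tau/\lambda\ge(\sqrt n-r)/2\to\infty$.

In the third case, $\EE\|\frac12+sZ_1\|^2\to1/12<\sigma^2$ as $s\to\infty$. For a large fixed $s$, the law of large numbers puts $x_*+sZ$ inside a ball with probability tending to 1.
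\end{proof}

Thus the little $o$ in $r=o(\sqrt{n/\log n})$ cannot be replaced by a big $O$. Also, once the walls are mirrors, the threshold for stopping the light within a distance of order $\sqrt n$ drops from $1-2/\pi\approx0.363$ to $1/3$.

\section{Discussion}

Why should a lattice forget its own structure? Suppose that a line passes through three balls, centered at $z$, $z'$ and $z''$. The lattice places a fourth center at $z+z'-z''$, and its offset from the line is determined by the other three. In the plane, that ball has a good chance of being hit as well. In high dimensions the three offsets are typically almost perpendicular and of length almost $r$. The fourth then has length about $\sqrt3\,r$, and the line misses. The arithmetic is still there, but concentration of measure keeps it out of the ray's way. Step 5 in the proof of Proposition~\ref{clear} deals with all such coincidences at once.

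This effect has a long history for {\it random} lattices. It goes back to \cite{rogers1956} and \cite{schmidt1958}, and it underlies the Poisson approximations of \cite{sodergren2011}, \cite{kim2016} and \cite{klartag}. Random lattices also describe the limit $r\to0$ of the periodic Lorentz gas \citep{ms2010}, so these results suggest an exponential free path if one lets $r\to0$ first and $n\to\infty$ afterwards. Iterated limits of this kind were proved for values of linear forms by \cite{marklof2000} and \cite{vinogradov2010}. They do not apply to a given lattice with balls of a given size. Corollary~\ref{uniform} needs neither an average over lattices nor a first limit, and it controls a long trajectory. Stating such a result as a coupling with the random flight follows \cite{lutsko2020}, who treated small Poisson scatterers in three dimensions.

Two questions remain open. In a fixed dimension the free path in equilibrium has a polynomial tail, even for touching balls (see \citealp{dettmann2014}), so one should not expect the imitation to last forever. We do not know whether, for $r=1$, it lasts for exponentially many reflections in $n$. We also have not determined the limit law of the free path for radii between $\sqrt{n/\log n}$ and $\sqrt{n/3}$.

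\end{document}
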